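# How Short and How Shallow Can a Learned Decision List over Tree Patterns Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Hori and Ohsuga learn decision lists over tree patterns by seeking consistent lists of small length or small height. This paper gives matching bounds for two such problems when variables may be repeated. Let $n$ be the size of the sample.

If one pattern of length $s$ separates the positive examples from the negative ones, a separating pattern of length $O(s^{3/2}\log^4 n)$ can be found in polynomial time. Under the Exponential Time Hypothesis, the exponent $3/2$ cannot be lowered, even if any decision tree over tree patterns may be output.

If a sample has a consistent list with patterns of height at most $h$, one with patterns of height $O((h+1)\log n)$ can be found in polynomial time. The logarithmic factor is necessary unless $P=NP$.

Both lower bounds assume an alphabet with a binary and a unary functor. Both algorithms rest on a lemma showing that the exponential growth caused by unification can be avoided on a finite sample.

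## 1 Introduction

Decision lists over tree patterns were introduced in [Kobayashi *et al.*, 1993] to classify terms, in particular the subgoals of an SLD derivation. That paper uses two measures of simplicity. Its inference machine minimizes the height of the patterns, and its Lemma 1 states that a greedy procedure does so exactly when no variable is repeated. Its practical algorithm allows repeated variables and aims at small length. Since exact minimization of length is intractable, it relies on heuristics.

Repeated variables matter in this application, because the choice of a clause often depends on whether two arguments are equal. We ask what any polynomial time method can guarantee in their presence.

For length, we consider the simplest targets, which have one decision node. Consistency is then easy, since the least generalization of the positive examples is a solution. It may, however, be far longer than the target. We show that polynomial time can reach length about $s^{3/2}$ for a target of length $s$, and that this exponent is optimal under the Exponential Time Hypothesis (ETH).

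For height, we consider arbitrary lists. We show that the best approximation factor is $\Theta(\log n)$ unless $P=NP$. In both lower bounds the target is one pattern in which every variable occurs at most twice.

Section 2 fixes notation. Section 3 proves the lower bounds, and section 4 gives the matching algorithms. Section 5 applies them to control lists, and section 6 discusses earlier work.

## 2 Tree Patterns, Decision Lists and Samples

Fix a finite ranked alphabet $\Sigma$ of functors. Constants in $O(\cdot)$ may depend on $\Sigma$, and logarithms are binary. A *tree pattern*, or *term*, is built from functors and variables. It is *regular* if no variable occurs twice.

A *position* is the sequence of child indices leading to a node, and its *depth* is the length of that sequence. The subterm of $t$ at $\pi$ is $t|_\pi$. The *height* of $t$ is the largest depth of a position. The *length* $|t|$ is the number of nodes. Counting punctuation too, as [Kobayashi *et al.*, 1993] does, changes it by a factor of at most three.

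We say that $p$ *matches* $t$ if $t=p\sigma$ for a substitution $\sigma$. Equivalently, $t$ has the functors of $p$ at the same positions, and has equal subterms wherever $p$ has the same variable. Matching is transitive. A pattern matches every member of a finite nonempty set $P$ exactly when it matches the least generalization $\mathrm{lgg}(P)$, which is computable in polynomial time [Plotkin, 1970].

**Definition 1** A *decision tree* has patterns at its internal nodes and classes at its leaves. A term goes left at a node if the pattern matches it, and right otherwise. A *decision list* $(p_1,c_1),\dots,(p_k,c_k),(X,c_{k+1})$ is the special case that returns the class of the first matching pattern. The *length* of a tree or list is the total length of its patterns, and $\mathrm{maxH}$ is their largest height.

**Definition 2** A *sample* is a finite set of terms with classes. Its size $n$ is the total length of its terms. A pattern *separates* a two-class sample if it matches all positive terms and no negative term.

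As in [Kobayashi *et al.*, 1993], sample terms may contain variables. Section 3.4 treats ground samples.

## 3 Lower Bounds

In this section $\Sigma$ contains a binary functor $f$ and a unary functor $g$. We write $\langle t_1,\dots,t_j\rangle$ for the complete binary $f$-tree of depth $\lceil\log j\rceil$ with $t_1,\dots,t_j$ at its first leaves. Each remaining leaf holds a variable used nowhere else.

Each sample below has one positive term $t$. Its negative terms are obtained by replacing some occurrences of variables $X$ with primed copies $X'$. Every negative term therefore matches $t$, and so:

$(*)$ a pattern that matches a negative term also matches $t$.

### 3.1 Height

**Theorem 1** Unless $P=NP$, there is a constant $c>0$ for which no polynomial time algorithm does the following: given a sample separated by a pattern of height $h\ge1$, find a consistent decision list with $\mathrm{maxH}\le c\,h\log n$.

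**Proof**

Take a 3-CNF formula with at most $N$ variables and $N$ clauses, each clause having three distinct variables. Put $\lambda=\lceil\log N\rceil$. For each Boolean variable $x$ and $0\le j\le2\lambda$, let *tower* $(x,j)$ be $g^{j\lambda}(X_x)$. The positive term $t$ is the tuple of all towers.

For $0\le j<2\lambda$, call $\{j,j+1\}$ a *link* of parity $j\bmod 2$. A set *splits* a link if it contains exactly one of its elements.

Consider a clause whose literals are made true by $x_1=b_1$, $x_2=b_2$ and $x_3=b_3$ respectively. Choose sets $\Phi_1,\Phi_2,\Phi_3\subseteq\{0,\dots,2\lambda\}$ such that each $\Phi_i$ splits a link of parity $b_i$. Prime the variable in every tower $(x_i,j)$ with $j\in\Phi_i$. The negative terms are the results of all such choices. There are at most $N2^{6\lambda+3}$ of them, so the sample has polynomial size and $\log n=O(\lambda)$.

Suppose an assignment $\beta$ satisfies the formula. For each $x$ and each link $\{j,j+1\}$ of parity $\beta(x)$, replace the two towers by $Y_{x,j}$ and $g^\lambda(Y_{x,j})$. Replace the other towers by distinct new variables. The resulting pattern matches $t$ and has height $O(\lambda)$. It matches no negative term, because each negative term splits one of the chosen links.

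Now suppose the formula is unsatisfiable, and that a consistent list has $\mathrm{maxH}<2\lambda^2$. Let $p$ be its first pattern that matches $t$, say $t=p\sigma$. By $(*)$, no earlier pattern matches a negative term. Hence $p$ matches none either. For each $x$ we define a set $\Phi_x$.

- If the position of tower $(x,0)$ belongs to $p$, it holds a variable $Y$ with $Y\sigma=X_x$. Every occurrence of $Y$ is then at the bottom of a tower $(x,j)$. Let $\Phi_x$ consist of these $j$. The height bound gives $2\lambda\notin\Phi_x$.
- Otherwise $p$ has a variable $Y$ strictly above that position. The subterm $Y\sigma$ contains the only occurrence of $X_x$ directly below an $f$, so $Y$ occurs once in $p$. Put $\Phi_x=\{0\}$.

In both cases we can alter $Y\sigma$ so as to prime exactly the towers $(x,j)$ with $j\in\Phi_x$. The alterations for different $x$ are compatible.

Since $0\in\Phi_x$ and $2\lambda\notin\Phi_x$, the set $\Phi_x$ splits a link, say of parity $b_x$. The assignment $x\mapsto1-b_x$ falsifies some clause, whose literals are therefore made true by the values $b_x$. The sets $\Phi_x$ for its three variables define a negative term matched by $p$, a contradiction.

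Thus it is NP-hard to distinguish height $O(\lambda)$ from height at least $2\lambda^2$. $\square$

### 3.2 Covers of Local Systems

The bound for length needs a covering problem with a nearly maximal gap.

**Definition 3** A *local system* consists of sets $S_1,\dots,S_k$ of Boolean variables and, for each $i$, a set $\Lambda_i$ of assignments to $S_i$. A *label* of *type* $i$ is a pair $(i,\beta)$ with $\beta\in\Lambda_i$. Two labels *agree* if they coincide on their common variables. A *cover* is a set of labels that contains an agreeing pair for every two distinct types.

We use ETH in the form that 3-CNF satisfiability with $m$ clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo *et al.*, 2001].

We also use the quasi-linear PCP theorem of Ben-Sasson, Sudan and Dinur, as stated in [Dinur and Manurangsi, 2018, Theorem 6]. For some constant $c_0$, it transforms a 3-CNF formula with $m$ clauses, in polynomial time, into one with $O(m\log^{c_0}m)$ clauses and boundedly many occurrences of each variable. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses.

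The construction below follows Dinur and Manurangsi. Its analysis uses the maximal subgraphs studied in [Tomon, 2022].

**Lemma 1** Fix $0<\varepsilon<1$ and an integer $C\ge1$. From a 3-CNF formula with $m$ clauses, $m$ sufficiently large, one can compute in time $2^{o(m)}$ a nonempty family of local systems. They have $k$ types, where $m^C\le k\le m^{O(1)}$, and all $|S_i|\le w$, where $w=o(m)$. Moreover:

1. If the formula is satisfiable, every system has a cover with one label of each type.
2. Otherwise, some system has no cover of size at most $k^{2-\varepsilon}$.

**Proof**

*Construction.* Apply the PCP theorem. By taking disjoint copies and adding unused variables, we obtain a formula $\varphi$ with $N$ variables and $N/3$ clauses, where $m\le N=O(m\log^{c_0}m)$. In the unsatisfiable case, every assignment violates $\Omega(N)$ clauses with pairwise disjoint variables.

Let $\alpha=\Theta((\log N)^{-c_0-1})$ be a power of $1/2$, and put
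$$k=N^C,\qquad w=\lceil6\alpha N\rceil,\qquad \ell=2\lceil(\log\log N)^2\rceil,$$
$$z=\lceil\alpha^{-\ell}\ln(2k^\ell)\rceil,\qquad R=\lceil z\log N\rceil+2,\qquad \tau=zR\ell .$$
Then $w=o(m)$, and $\ell,z,R,\tau$ are all $N^{o(1)}$.

Put each variable in each $S_i$ with probability $\alpha$, these $kN$ choices being $\tau$-wise independent. Polynomials of degree below $\tau$ over a binary field with $O(kN)$ elements provide such a probability space with $2^{N^{o(1)}}$ points. Consider three properties.

- (P1) For any set $Z$ of $z$ variables and any $R$ disjoint nonempty sets of at most $\ell$ types each, one of these sets $Y$ has $Z\cap\bigcap_{i\in Y}S_i\ne\emptyset$.
- (P2) For any $z$ clauses with disjoint variables and any $R$ types, one of the clauses has all its variables in $S_i$ for one of these types $i$.
- (P3) Every $|S_i|\le w$.

Each instance of (P1) or (P2) involves at most $\tau$ choices. Hence (P1) fails with probability at most
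$$N^zk^{\ell R}(1-\alpha^\ell)^{zR}\le N^z2^{-R}\le1/4 .$$
The same bound covers (P2), since $\ell\ge3$. Also
$$\Pr[\,|S_i|\ge w\,]\le\binom N\tau\alpha^\tau\Big/\binom w\tau\le(e\alpha N/w)^\tau\le2^{-\tau}\le1/(4k).$$
So some point of the space has all three properties.

We output a system for every point satisfying (P3). Its set $\Lambda_i$ consists of the assignments to $S_i$ that satisfy every clause lying within $S_i$. This takes time $2^{o(m)}$. Restricting a satisfying assignment proves claim 1.

For claim 2, take a system with all three properties, and suppose that it has a cover $W$ with $|W|\le k^{2-\varepsilon}$.

*A dense subgraph.* Form a graph on $W$ by choosing one agreeing pair as an edge for every two types. The neighbors of any vertex have distinct types. Let $e(U)$ count the edges inside $U$.

Put $\gamma=\varepsilon/4$, and choose a nonempty $U\subseteq W$ maximizing $e(U)/|U|^{1+\gamma}$. Write $v=|U|$ and $d=e(U)/v$. Then
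$$d\ge e(W)/|W|^{1+\gamma}\ge k^{\varepsilon/2}/4 .$$
From now on we work inside $U$. Every vertex has degree at least $d$, since otherwise deleting it would increase the ratio. Every $B\subseteq U$ has $e(B)\le dv(|B|/v)^{1+\gamma}$.

Fix a set $F$ of at most $d/2$ types. Let $B_j(x)$ be the set of vertices reachable from $x$ in at most $j$ steps, none of which enters a type in $F$. Every vertex of $B_j(x)$ has at least $d/2$ neighbors in $B_{j+1}(x)$, so $e(B_{j+1}(x))\ge d|B_j(x)|/4$. With $y_j=\log(v/|B_j(x)|)$, this gives $(1+\gamma)y_{j+1}\le y_j+2$. Hence
$$y_j\le 2/\gamma+(1+\gamma)^{-j}\log v .$$
For large $N$ we get $y_{\ell/2}\le2/\gamma+1$. Let $T$ be a constant integer exceeding $2^{2/\gamma+1}$. Then among any $T$ of the balls $B_{\ell/2}(x)$, two meet.

*Few vertices are pairwise far.* Call two labels *far* if they differ on at least $z$ common variables. Suppose that $T$ vertices are pairwise far.

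For each pair, fix a set $Z$ of $z$ variables on which they differ. Call a nonempty set $Y$ of at most $\ell$ types *bad* for that pair if $Z\cap\bigcap_{i\in Y}S_i=\emptyset$. By (P1), a maximal disjoint family of bad sets has fewer than $R$ members. Its union meets every bad set. Let $F$ be the union of these families over all pairs. Then $|F|\le T^2R\ell\le d/2$.

Two of the $T$ vertices are therefore joined by a walk of at most $\ell$ steps whose interior vertices have types outside $F$. Let $Y$ be the set of these types. It is nonempty, because far labels are not adjacent. It avoids $F$, so it is not bad. Thus some variable of $Z$ belongs to every label on the walk. Adjacent labels agree, so the endpoints agree on this variable, a contradiction.

*Decoding.* Some vertex has at least $d\ge\binom{R+T}{T}$ neighbors. By Ramsey's theorem, $R$ of them are pairwise not far, and these have distinct types. Let $E$ be the set of variables on which some two of them differ. Then $|E|\le R^2z=N^{o(1)}$.

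Choose an assignment agreeing with all $R$ labels outside $E$. It violates $\Omega(N)$ clauses with disjoint variables, and at least $z$ of these avoid $E$. By (P2), one of them lies within the domain of one of the $R$ labels. That label satisfies it, a contradiction. $\square$

### 3.3 Length

**Theorem 2** Assume ETH, and fix $0<\varepsilon<1$ and $c>0$. No polynomial time algorithm does the following: given a sample separated by a pattern of length $s$, find a consistent decision tree of length at most $s^{3/2-\varepsilon}\log^c n$.

**Proof**

Apply Lemma 1 with $C\ge2c/\varepsilon$. If some system has no cover at all, the formula is unsatisfiable. Otherwise we turn each system into a sample.

For a label $(i,\beta)$ and $j\ne i$, let $X(i,j,\beta)$ be a variable whose name consists of the unordered pair $\{i,j\}$ and the restriction of $\beta$ to $S_i\cap S_j$. The *block* of the label is
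$$g^k\big(\langle X(i,j,\beta):j\ne i\rangle\big).$$
Two blocks of different types share exactly one variable if their labels agree, and none otherwise.

The positive term $t$ is the tuple of all blocks. For $i<j$, the negative term $t_{ij}$ is obtained by priming, in the blocks of type $j$, the variables named with $\{i,j\}$. We have $n\le k^{O(1)}2^w=2^{o(m)}$, so $\log n\le k^{1/C}$ for large $m$.

Suppose there is a cover with one label of each type. Keep its $k$ blocks and the paths leading to them, and replace the subterms hanging off these paths by distinct new variables. A block has length at most $5k$, and its path contributes $O(w+\log k)=o(k)$ further nodes. The pattern therefore has length at most $10k^2$. It matches $t$. It does not match $t_{ij}$, because its blocks of types $i$ and $j$ share a variable.

Conversely, take any consistent decision tree. The paths of $t$ and $t_{ij}$ part at some node. By $(*)$, the pattern $p$ at that node matches $t$ but not $t_{ij}$. These two terms have the same functors at the same positions. Hence some variable occurs in $p$ at positions $\pi,\pi'$ with
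$$t|_\pi=t|_{\pi'},\qquad t_{ij}|_\pi\ne t_{ij}|_{\pi'} .$$
So, for some $\rho$, the leaves $\pi\rho$ and $\pi'\rho$ of $t$ hold the same variable, one in a block of type $i$ and one in a block of type $j$.

If $\rho$ were nonempty, the siblings of these leaves would be equal too, and the blocks would share two variables. Thus $\rho$ is empty. It follows that $p$ contains the entire $g$-chains of two agreeing blocks of types $i$ and $j$.

The blocks found in this way, over all $i<j$, form a cover. Each accounts for $k$ nodes of its own. So a consistent tree of length at most $k^{3-\varepsilon}$ yields a cover of size at most $k^{2-\varepsilon}$.

Now run the supposed algorithm, with a time limit, on every sample. If the formula is satisfiable, every output is consistent and has length at most
$$(10k^2)^{3/2-\varepsilon}k^{\varepsilon/2}<k^{3-\varepsilon}.$$
If it is unsatisfiable, some sample has no such tree. This decides satisfiability in time $2^{o(m)}$. $\square$

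### 3.4 Ground Samples

**Corollary 1** If $\Sigma$ also contains a second unary functor $e$ and a constant $a$, then Theorems 1 and 2 hold for ground samples.

**Proof**

Put $L=2\lambda^2$ in the first reduction and $L=k^3$ in the second. Replace the $i$th variable of the sample by $e^L(g^i(a))$. The size grows polynomially, and the separating patterns above still separate.

Consider a pattern of height at most $L$ that matches a new sample term. If it reaches an old leaf position, its subterm there is $e^j(Y)$ with $j<L$. The value of $Y$ starts with exactly $L-j$ symbols $e$, so every occurrence of $Y$ has this form with the same $j$.

Replace each such $e^j(Y)$ by $Y$. The result matches an old term exactly when the original pattern matches its replacement. Nodes whose patterns match no sample term can be deleted. Thus a consistent tree or list with $\mathrm{maxH}\le L$ gives one for the old sample that is neither longer nor higher. $\square$

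## 4 Matching Algorithms

Both algorithms first choose positions to inspect and then unify the equalities found there. Unification can make a pattern exponentially longer and much higher. The thinning procedure below undoes this growth without losing consistency.

### 4.1 Restricting and Thinning a Pattern

**Lemma 2** Let $U$ be a nonempty prefix-closed set of positions of $t$. One can compute in polynomial time a pattern $t[U]$ that matches $t$ and has the following properties.

1. It has the functors of $t$ at the positions in $U$. It has equal subterms at $\pi,\pi'\in U$ whenever $t$ does.
2. Each of its subterms occurs at a position in $U$ or at a child of one. In particular, it has $O(|U|)$ distinct subterms.

**Proof**

Let $p$ be the regular pattern that keeps the functors of $t$ on $U$ and has new variables elsewhere. Impose the equation $p|_\pi=p|_{\pi'}$ for all $\pi,\pi'\in U$ with $t|_\pi=t|_{\pi'}$. The substitution taking $p$ to $t$ solves these equations. Let $\sigma$ be their most general unifier, and put $t[U]=p\sigma$.

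This pattern matches $t$, so its length is at most $|t|$, and it has property 1. Unification only identifies nodes of $p$ [Paterson and Wegman, 1978]. Hence every subterm of $p\sigma$ has the form $(p|_\pi)\sigma$, which is property 2. $\square$

Order positions first by depth and then lexicographically. Appending the same suffix to two positions preserves their order.

**Thin**$(q,Q)$

```
input   a pattern q and a set Q of terms, none matched by q
output  a pattern that matches q and no term of Q
begin
  p = q;  r = the least positive integer with 2^r > |Q|;
  for each distinct subterm u of q, longest first, do
    let o_1 < ... < o_c be the occurrences of u in q
        that are still positions of p;
    if c > 3r then
      for A ⊆ {o_(r+1), ..., o_(2r)}, let p_A be p with one common
          new variable Z placed at every o_i with i > r and o_i ∉ A;
      p = some p_A that matches no term of Q;
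  end
  return p;
end
```

**Lemma 3** Suppose $q$ has $D$ distinct subterms, each of which occurs at some depth less than $h$. Then Thin succeeds in polynomial time. Its output has length $O(rD)$ and height at most $7rh$.

**Proof**

*A suitable $A$ exists.* When $u$ is processed, no proper subterm of $u$ has been processed, so $p|_{o_i}=u$ for all $i$. Suppose $p_A\sigma=t\in Q$. Then $Z\sigma\ne u\sigma$, since otherwise $p\sigma=t$. Therefore
$$A=\{o_i: r<i\le2r,\ t|_{o_i}=t|_{o_1}\}.$$
Each term of $Q$ thus excludes at most one of the $2^r>|Q|$ choices. All choices can be tried in polynomial time.

*Length.* Call a position of $q$ *reached* if it is among the $o_i$ when its subterm is processed. Call it *kept* if it is reached and not replaced. A position other than the root is reached exactly when its parent is kept. At most $3rD$ positions are kept, which gives the length bound.

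*Height.* Call a position *early* if it is among the first $r$ occurrences of its subterm in $q$. Every prefix of an early position is early. By induction on depth, early positions are kept.

Early positions have depth less than $rh$. Indeed, take a position of depth at least $rh$. For $i=1,\dots,r$, replace its prefix of length $ih$ by an occurrence of the same subterm at depth less than $h$. This gives $r$ occurrences at distinct smaller depths.

Suppose a position of depth $7rh$ is kept. Let $\pi_i$ be its prefix of length $i$, and put $u_i=q|_{\pi_i}$. Let $R_i$ and $K_i$ be the sets of reached and kept occurrences of $u_i$.

If $\pi_i=\pi_{i-1}j$, then $R_i$ contains $\rho j$ for every $\rho\in K_{i-1}$. Call the other members of $R_i$ *new*, and let $e_i$ be their number. Call $i$ a *cut* if $|R_i|>3r$. At a cut $|K_i|\le2r$, and otherwise $K_i=R_i$. We need two facts.

(a) *Any $3rh$ consecutive positive indices include a cut.* If $e_{i-h+1}=\dots=e_i=0$, every member of $R_i$ has depth at least $h$. But $R_i$ contains the first occurrence of $u_i$, whose depth is less than $h$. So in the absence of cuts $|R_i|$ grows at least once in every $h$ steps, and exceeds $3r$ after $3rh$ steps.

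(b) *If $i>rh$, at least $\min(e_i,r)$ new members of $R_i$ precede $\pi_i$.* If the parents of all new members are early, all new members have depth at most $rh$. Otherwise, some new member $\rho j'$ has a parent $\rho$ that is not early. Appending $j'$ to the $r$ early occurrences of $q|_\rho$ then gives $r$ new members of depth at most $rh$.

By (a), there are successive cuts $i<i'$ with $rh<i$ and $i'\le7rh$. Since $\pi_i$ is not early, at least $r$ members of $K_i$ precede it. No occurrence is discarded strictly between the two cuts, so
$$e_{i+1}+\dots+e_{i'}=|R_{i'}|-|K_i|>r.$$
By (b), at least $r$ further predecessors are added. Thus at least $2r$ members of $R_{i'}$ precede $\pi_{i'}$, and $\pi_{i'}$ is replaced. This is a contradiction. All kept positions have depth less than $7rh$, and the height bound follows. $\square$

### 4.2 Lists of Small Height

Let $t[h]$ denote $t[U]$, where $U$ consists of the positions of depth at most $h$.

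**Shallow**$(S,h)$

```
input   a sample S and an integer h
output  a consistent decision list, or failure
begin
  while S is not empty do
    find (t,c) in S such that t[h] matches no term of
        Q = {terms of S whose class is not c};
    if there is none then fail;
    p = Thin(t[h], Q);  append (p,c) to the list;
    delete from S the terms matched by p;
  end
  return the list, with any default class;
end
```

**Theorem 3** If a sample is consistent with a decision list or tree with $\mathrm{maxH}\le h$, then a consistent list with $\mathrm{maxH}=O((h+1)\log n)$ can be found in polynomial time.

**Proof**

We show that Shallow$(S,h)$ does not fail. Among the remaining terms, let $t$ be one that reaches the leftmost leaf of the given tree. By Lemma 2, every pattern of height at most $h$ that matches $t$ also matches $t[h]$.

A remaining term matched by $t[h]$ therefore passes every test that $t$ passes. Its path could leave that of $t$ only to the left, which the choice of $t$ excludes. So it has the same class as $t$.

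Each round deletes at least one term, and classifies the deleted terms correctly. Every subterm of $t[h]$ occurs at depth less than $h+2$. By Lemma 3, the output patterns have height at most $7r(h+2)$, where $r=O(\log n)$. If $h$ is unknown, we try $0,1,2,\dots$ until the procedure succeeds. $\square$

### 4.3 Short Separating Patterns

In the *group Steiner problem on trees*, we are given a rooted tree with nonnegative edge costs and some groups of vertices. We seek a cheapest subtree that contains the root and meets every group. With $V$ vertices and $G$ groups, it has a deterministic polynomial time approximation within $O(\log V\log(G+1))$ [Garg *et al.*, 2000; Charikar *et al.*, 1998].

**Theorem 4** If a sample is separated by a pattern of length $s$, a separating pattern of length $O(s^{3/2}\log^4n)$ can be found in polynomial time, provided the sample has a positive term.

**Proof**

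Let $t$ be the least generalization of the positive terms, and let $Q$ be the set of negative terms. A pair $(\pi,\pi')$ of positions of $t$ is a *witness* against $u\in Q$ in either of two cases:

- $\pi=\pi'$, and $t$ has a functor there that $u$ does not have there;
- $t|_\pi=t|_{\pi'}$, while $u$ has both positions and $u|_\pi\ne u|_{\pi'}$.

If $U$ contains both positions of a witness against $u$, then $t[U]$ does not match $u$. We find a small $U$ that does this for every $u\in Q$.

Put $J=\lceil\log n\rceil$ and fix $b\in\{0,\dots,2^J-1\}$. For $0\le j\le J$, let $\pi^{(j)}$ be the longest prefix of $\pi$ whose depth is congruent to $b$ modulo $2^j$, or the root if there is none. Let $\pi^{(J+1)}$ be the root. Then $\pi^{(0)}=\pi$, and $\pi^{(j+1)}$ is a prefix of $\pi^{(j)}$ determined by $\pi^{(j)}$.

Define a tree $\Gamma_b$ whose vertices are the triples $(j,\pi^{(j)},\pi'^{(j)})$. The parent of this vertex is $(j+1,\pi^{(j+1)},\pi'^{(j+1)})$. The edge between them costs the sum of the two decreases in depth, which is less than $2^{j+2}$. The group of $u\in Q$ consists of the vertices $(0,\pi,\pi')$ given by witnesses against $u$.

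Take a solution of cost $K$, and let $U$ be the prefix closure of the positions appearing in it. Then $|U|\le K+1$, and $U$ contains a witness against every $u\in Q$.

We next bound the optimum. Let $p$ be a separating pattern of length $s$. It matches $t$. Take the pair $(\pi,\pi)$ for each functor position of $p$, and pair each later occurrence of a variable with its first occurrence. These at most $s$ pairs include a witness against every $u\in Q$. Join them to the root of $\Gamma_b$.

Let $n_j$ be the number of positions of $p$ whose depth is congruent to $b$ modulo $2^j$. At level $j$, this solution has at most
$$\min\{s,(n_j+1)^2\}\le\sqrt s\,(n_j+1)$$
vertices. The edge above each costs at most $\min\{2^{j+2},2s\}$. The average of $n_j$ over $b$ is $s/2^j$. So level $j$ costs at most $\sqrt s\,(4s+2s)$ on average, and for some $b$ the optimum is at most $6(J+1)s^{3/2}$.

We run the approximation algorithm for every $b$ and keep the smallest $U$. Then $|U|=O(s^{3/2}\log^3n)$. By Lemmas 2 and 3, Thin$(t[U],Q)$ is a separating pattern of length $O(s^{3/2}\log^4n)$. $\square$

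If the target is regular, only witnesses $(\pi,\pi)$ are needed. We can then solve the group Steiner problem on $t$ itself with unit costs, and obtain length $O(s\log^2n)$. So the exponent $3/2$ is due to repeated variables.

## 5 Applications

In inference control the classes are program clauses. For the deletion program of [Kobayashi *et al.*, 1993], a natural control list is
$$(del([X|Y],X,Z),\,r1),\quad(del([X|Y],Z,W),\,r2),\quad(X,\,r3).$$
It repeats a variable, and it names each clause once. Theorem 4 extends to all lists that name each class once.

**Corollary 2** Suppose a sample is consistent with a list whose classes are distinct and whose patterns have length at most $s$. Then such a list with patterns of length $O(s^{3/2}\log^4n)$ can be found in polynomial time.

**Proof**

Consider the remaining classes whose least generalization matches no term of another remaining class. Apply Theorem 4 to each of them against the other remaining classes. Append the shortest result, delete its class, and repeat. The remaining class that comes first in the target list is separated by a pattern of length at most $s$. So every round meets the bound. $\square$

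By Theorem 2, this exponent is optimal under ETH already for two classes.

Thinning also converts decision trees to lists. The direct conversion unifies the patterns along each path, and the results can be exponentially long.

**Corollary 3** Given $M\ge2$ terms and a decision tree with $k\ge1$ decision nodes, length $s$ and $\mathrm{maxH}=h$, one can compute in polynomial time a list that agrees with the tree on those terms. It has at most $k+1$ tuples, and its patterns have length $O(s\log M)$ and height $O((h+1)\log M)$.

**Proof**

Take the leaves reached by the terms, from left to right. For each, let $q$ be the most general common instance of the patterns passed on its path, with their variables renamed apart. If none is passed, let $q$ be a variable.

This pattern matches every term reaching that leaf, and no term reaching a leaf further right. As in Lemma 2, it has at most $s$ distinct subterms, each occurring at depth at most $h$. Thin it against the terms further right, and append the result with the class of the leaf. The last pattern can be replaced by a variable. $\square$

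## 6 Related Research

For Boolean conjunctions, greedy set cover gives a consistent hypothesis within a logarithmic factor of the shortest [Haussler, 1988]. Theorem 2 shows that, under ETH, this does not extend to a single tree pattern. The hardness results for decision lists, trees and DNF in [Hancock *et al.*, 1996] and [Alekhnovich *et al.*, 2008] concern targets with several nodes or terms. [Neider *et al.*, 2024] studies the complexity of learning transformations given by pairs of tree patterns. We know of no earlier matching approximation bounds for the two problems treated here.

Finding a smallest cover is a case of the Min-Rep problem of [Kortsarz, 2001]. [Dinur and Manurangsi, 2018] bounds the fraction of agreeing pairs when each type receives one label. The usual conversion turns this into a cover size of $k^{3/2-o(1)}$, which in our reduction corresponds to exponent $5/4$. This is why Lemma 1 analyzes covers directly. Tight gaps for related covering problems were obtained under a strong planted clique hypothesis in [Manurangsi *et al.*, 2020].

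The loop in Shallow is the greedy method of [Rivest, 1987], which [Kobayashi *et al.*, 1993] also uses. The shift $b$ in Theorem 4 is the random-shift device familiar from [Arora, 1998].

## 7 Conclusion

With repeated variables, polynomial time learning of a one-node list attains length exponent $3/2$, and no smaller exponent under ETH. For arbitrary lists it attains the least height up to a logarithmic factor, and no better order unless $P=NP$.

We have not determined the best power of $\log n$ in Theorem 4, or whether $P\ne NP$ suffices for Theorem 2. Our upper bound on length does not cover targets that use one class in several tuples.
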